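# EXACT RELAXATION FOR COUPLED SWITCHES: A COMPLETE CLASSIFICATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider finitely many binary switches whose joint state must lie, at every time, in a fixed set $V\subset\{0,1\}^M$. The cost is linear, plus a positively weighted sum of the total variations of the switches. We determine all sets $V$ for which replacing $V$ by its convex hull preserves the optimal value for every linear cost. Up to complemented, repeated and constant switches, they are the Cartesian products of sets of three kinds: trees whose edges carry precedence constraints, cardinality constraints, and reserve constraints on groups of switches. The same list characterizes exactness, for all data, of the linearized trust-region subproblem in continuous-or-off control of the heat equation with coupled actuators. If the time interval is replaced by a cube of dimension at least two, only precedence constraints remain exact.

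**Mathematics Subject Classification.** 49M20, 90C11, 90C57, 35K05.

*Keywords and phrases:* Switching control, exact relaxation, total variation, 0/1 polytopes, multistage optimization.

## Introduction

The actuators of a technical system can rarely be switched independently. A booster may run only while its main pump runs, a compressor station has mutually exclusive modes, a power limit caps the number of active heaters, and supply security requires that some plant is always on. Such rules confine the vector of switches to a set $V\subset\{0,1\}^M$.

For independent switches, Bock de Barillas, Hante and Hintermüller [1] proved that a linearized and penalized switching problem for the heat equation has an exact relaxation. They reduce it to a linear functional plus total variation and threshold a relaxed solution, following an argument from imaging [2, 3]. Their vector-valued result ([1], Lem. 3.4 and Rem. 3.8) concerns $V=\{0,1\}^M$. We ask which other sets can take the place of the cube.

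Trust-region methods for integer controls with total variation are developed in [4] and, for vector-valued controls, in [5]. Their subproblems can be solved by dynamic programming over the control values, but $V$ may have exponentially many elements. Convex hulls for constraints that act along the time axis, such as dwell times, are studied in [6, 7]. The closest results come from multistage combinatorial optimization, which is the time-discrete form of our problem. Bampis, Escoffier and Kononov [8] observe that monotone integer programs, which include precedence constraints, keep their structure when transition costs are added. Buchheim and Hügging [9] show that selecting a prescribed number of items is tractable under penalized variation. Gupta, Talwar and Wieder [10] round the same relaxation as ours for matroid bases with a logarithmic loss, and prove logarithmic hardness for spanning trees. These results treat particular families of constraints. The general characterization in [11] concerns a different relaxation, which has a variable for each element of $V$ and is always exact along a time axis.

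We answer the question for every $V$ (Thm. 4.2). Exactness holds precisely when $V$ splits, after trivial changes of coordinates, into independent blocks of three kinds.

- *Tree systems.* The state moves along a tree, and each edge is traversed by operating a group of switches subject to precedence constraints.
- *Cardinality systems.* The number of active switches lies in a given interval.
- *Reserve systems.* Each of several plants has a master switch and internal precedence constraints, and not all plants may be off. If each plant also has a last switch, one may require in addition that not all are fully on.

Exactness for precedence constraints and for cardinality systems is known from total unimodularity. For trees with one switch per edge it reflects the fact that transport on a tree is an $\ell^1$ distance, see [12]. Our contributions are the general tree systems, the reserve systems and, above all, the proof that there are no other cases. As consequences we obtain the exact conflict graphs and matroids, and we show that everything beyond precedence constraints depends on time being one-dimensional.

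The proof replaces thresholding by arbitrary random roundings that preserve means and variations. In such a rounding, a switch whose relaxed value stays at $1/2$ must keep its state. It therefore stores a bit, and suitable relaxed trajectories force inconsistent relations between stored bits unless $V$ is on the list.

Section 1 formulates the problem and the rounding criterion. Section 2 proves that the three families are exact, and Section 3 collects obstructions. The classification and its consequences are in Section 4. Section 5 lists some remaining questions.

## 1. Problem formulation and preliminary results

Let $E=\{1,\dots,M\}$ and $\emptyset\neq V\subset\{0,1\}^E$. At a feasible iterate $(\bar y,\bar u,\bar v)$, the subproblem of [1] with coupled actuators reads, up to an additive constant,

$$\min\ (\bar y(T)-y_d,\,y(T))_{L^2(\Omega)}+\sum_{i\in E}\Big(\frac\alpha2\int_0^T v_i|u_i-u_{\mathrm{ref},i}|^2\,\mathrm dt+\beta_i\mathrm{TV}(v_i)+\lambda\|v_i-\bar v_i\|_{L^1}\Big)\tag{1.1a}$$

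$$\text{s.t. }\ \partial_ty-a\Delta y=\sum_{i\in E}v_iu_i\chi_{\omega_i}\ \text{ on }(0,T)\times\Omega,\qquad y|_{\partial\Omega}=0,\qquad y(0)=y_0,\tag{1.1b}$$

$$u_i(t)\in\{0\}\cup[u_a,u_b],\qquad\|u-\bar u\|_{L^2}\le\rho,\tag{1.1c}$$

$$v\in\mathrm{BV}(0,T;V).\tag{1.1d}$$

Here $\Omega\subset\mathbb R^n$ is a bounded regular domain, the sets $\omega_i\subset\Omega$ have positive measure, $y_0,y_d\in L^2(\Omega)$ and $u_{\mathrm{ref},i}\in L^2(0,T)$. Further, $a,\alpha,\beta_i>0$, $\lambda,\rho\ge0$ and $0<u_a\le u_b$. The *relaxation* replaces $V$ in (1.1d) by $P=\operatorname{conv}V$.

We use the following notation.

1. For $A\subset E$, $x_A$ is the restriction of $x$ and $V_A=\{x_A:x\in V\}$. Vectors on subsets of $E$ are extended by zero when needed. The unit vectors are $e_i$, and $\mathbf 1_A$ is the indicator vector of $A$. We call $V$ *full-dimensional* if $P$ is. Note that $V=P\cap\{0,1\}^E$ is the vertex set of $P$.

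2. *Complementing* a coordinate replaces $x_i$ by $1-x_i$. Two sets are *equivalent* if one arises from the other by relabelling and complementing coordinates, and by adding or deleting coordinates that are constant or copies of others.

3. A set is *reduced* if no coordinate is constant and no two are equal or complementary. It is *prime* if it is reduced, has at least one coordinate, and is not a product $V_A\times V_{E\setminus A}$ with $\emptyset\ne A\neq E$. Every set is equivalent to a possibly empty product of primes.

4. For $g\in L^1(0,T;\mathbb R^E)$ we put
$$I_g(v)=\int_0^Tg\cdot v\,\mathrm dt+\sum_{i\in E}\beta_i\mathrm{TV}(v_i).$$
For a finite sequence $x=(x^1,\dots,x^K)$ we put $\Phi(x)=\sum_{k,i}\beta_i|x_i^{k+1}-x_i^k|$.

For fixed $u$, the objective (1.1a) is a constant plus a functional $I_g$. We therefore study $I_g$ first and return to (1.1) in Theorem 4.3. The minima below exist by compactness in BV.

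**Definition 1.1.** The set $V$ is *exact* if
$$\min_{\mathrm{BV}(0,T;V)}I_g=\min_{\mathrm{BV}(0,T;P)}I_g\tag{1.2}$$
for all $g\in L^1(0,T;\mathbb R^E)$. A *lift* of a sequence $x^1,\dots,x^K\in P$ is a random sequence $X^1,\dots,X^K\in V$ such that, for all $i$ and $k$,
$$\mathbb EX^k=x^k,\qquad\mathbb E|X_i^{k+1}-X_i^k|=|x_i^{k+1}-x_i^k|.\tag{1.3}$$

Given the first condition in (1.3), the second always holds with "$\ge$". Equality means that $X_i$ moves only in the direction in which $x_i$ moves. In particular, $X_i$ does not move when $x_i$ does not. Also, if $x^k$ lies in a face of $P$, then so does $X^k$. Such statements are understood almost surely.

**Proposition 1.2.** *The following are equivalent.*

*a) $V$ is exact.*

*b) Equality (1.2) holds for all step functions $g$.*

*c) For all $K$ and $c\in(\mathbb R^E)^K$, the function $c\cdot x+\Phi(x)$ has the same minimum on $V^K$ and on $P^K$.*

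*d) Every finite sequence in $P$ has a lift.*

*In particular, exactness does not depend on $T$ or on the weights $\beta_i$.*

*Proof.* Clearly a) implies b). Assume b), divide $(0,T)$ into $K$ equal cells, and let $g=Kc^k/T$ on the $k$th cell. Evaluating $w\in\mathrm{BV}(0,T;V)$ at a uniformly random point of each cell gives $X\in V^K$ with $\mathbb E[c\cdot X+\Phi(X)]\le I_g(w)$. Hence
$$\min_{V^K}(c\cdot x+\Phi(x))\le\min_{\mathrm{BV}(0,T;V)}I_g=\min_{\mathrm{BV}(0,T;P)}I_g\le\min_{P^K}(c\cdot x+\Phi(x)),$$
which proves c).

Assume c) and fix $x\in P^K$. Minimizing $\mathbb E\Phi(X)$ over distributions on $V^K$ with mean $x$ is a feasible linear program. By duality its value is
$$\sup_c\min_{X\in V^K}\big(c\cdot(X-x)+\Phi(X)\big)\le\Phi(x).$$
Since all $\beta_i$ are positive, a minimizer is a lift.

Assume d) and let $v\in\mathrm{BV}(0,T;P)$. Its cell averages $v^{(K)}$ take values in $P$, converge to $v$ almost everywhere, and satisfy $\mathrm{TV}(v_i^{(K)})\le\mathrm{TV}(v_i)$. A lift of the cell values is a random $V$-valued step function of expected cost $I_g(v^{(K)})$. Thus the left-hand side of (1.2) is at most $\limsup_KI_g(v^{(K)})\le I_g(v)$. □

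**Lemma 1.3.** *Exactness is preserved under equivalence, Cartesian products, projections $V\mapsto V_A$, and intersections of $V$ with faces of $P$.*

*Proof.* Use Proposition 1.2 d). For a product, lift the factors independently. For a projection, choose preimages in $P$, lift, and project. The other assertions are immediate. □

Exactness can fail for very simple couplings.

**Example 1.4.** Let $V=\{x\in\{0,1\}^4:x_1+x_2+x_3\le1,\ x_1+x_4\le1\}$, $T=3$ and $\beta_i=1$. On the three unit intervals take the running costs
$$4(2-2x_1-x_2-x_4)-x_1,\qquad4(1-x_2-x_3),\qquad4(2-2x_1-x_3-x_4)-x_1,$$
which are linear up to constants. The relaxed sequence
$$(\tfrac12,\tfrac12,0,\tfrac12),\quad(0,\tfrac12,\tfrac12,\tfrac12),\quad(\tfrac12,0,\tfrac12,\tfrac12)$$
has total cost $1$. Every binary control costs at least $2$. By the sampling argument above, it suffices to check this for sequences in $V^3$. The brackets are non-negative integers on $V$, so a positive bracket gives cost at least $2$. If all brackets vanish, the sequence starts at $1000$ or $0101$, has $x_2+x_3=1$ in the middle, and ends at $1000$ or $0011$. It then makes at least $2+x_1^1+x_1^3$ switches.

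## 2. Three exact families

For a finite partially ordered set (poset) $A$, the associated *precedence system* is
$$L(A)=\{x\in\{0,1\}^A:\ x_q\le x_p\text{ whenever }p\preceq q\}.$$
It contains $0$ and $\mathbf 1$ and is closed under the componentwise maximum $\vee$ and minimum $\wedge$. For $x\in\operatorname{conv}L(A)$ and $\xi\in(0,1)$, let $x^\xi$ be the indicator vector of $\{p:x_p>\xi\}$. Then $x^\xi\in L(A)$ and
$$\int_0^1x^\xi\,\mathrm d\xi=x,\qquad\int_0^1|x_p^\xi-z_p^\xi|\,\mathrm d\xi=|x_p-z_p|.\tag{2.1}$$
So thresholding at a uniformly random level gives a lift. This is the mechanism used in [1].

Now take a finite tree with oriented edges, and let each edge $f$ carry a nonempty poset $A_f$. The posets are disjoint and their union is $E$. For $z\in L(A_f)$, define $\iota_f(z)\in\{0,1\}^E$ as follows. It equals $z$ on $A_f$. For $f'\ne f$, it equals $\mathbf 1$ on $A_{f'}$ if $f'$ points towards $f$, and $0$ otherwise.

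Each node $\nu$ determines a vector $x^\nu$, equal to $\mathbf 1$ on the posets of the edges pointing towards $\nu$ and to $0$ on the others. We identify $\nu$ with $x^\nu$. Then $\iota_f(0)$ and $\iota_f(\mathbf 1)$ are the tail and the head of $f$. Reversing $f$ together with the order of $A_f$ amounts to complementing the coordinates in $A_f$.

**Definition 2.1.** The following sets are required to be nonempty.

a) A *tree system* is a set $\bigcup_f\iota_f(L(A_f))$, from which some nodes may be omitted. A node may be omitted only if all edges at it carry one-element posets.

b) A *cardinality system* is a set $\{x\in\{0,1\}^E:b_-\le\sum_ix_i\le b_+\}$ with integers $b_\pm$.

c) A *reserve system* is a set $\big(L(A_1)\times\dots\times L(A_m)\big)\setminus\{0\}$, where each $A_i$ has a least element, or a set $\big(L(A_1)\times\dots\times L(A_m)\big)\setminus\{0,\mathbf 1\}$, where each $A_i$ has a least and a greatest element.

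A tree with one edge gives a precedence system. A star with one-element posets and omitted centre gives the constraint that exactly one switch is on. A small reserve system is given by $x_1+x_2+x_3\ge1$, $x_4\le x_1$.

**Theorem 2.2.** *Tree systems are exact.*

*Proof.* Let all edges at $\nu$ carry one-element posets, and orient them away from $\nu$. The sum of their coordinates is $0$ at $\nu$ and $1$ at every other point. Omitting $\nu$ therefore means passing to a face. By Lemma 1.3 we may assume that no node is omitted.

For $x\in P$ define a signed measure on $V$ by
$$\mu_x=\sum_f\int_0^1\delta_{\iota_f(x^\xi_{A_f})}\,\mathrm d\xi-\sum_\nu(\deg\nu-1)\,\delta_{x^\nu}.$$
Suppose first that $x=\iota_f(z)\in V$. For $f'\ne f$, the point $\iota_{f'}(x_{A_{f'}})$ is the end of $f'$ nearer to $f$, and each node $\nu$ arises in this way $\deg\nu-1$ times. Hence $\mu_x=\delta_x$.

By (2.1), the total mass and the mean of $\mu_x$ are affine in $x$. So they equal $1$ and $x$ on all of $P$. The mass of a node is
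$$\mu_x(\{x^\nu\})=1-\sum_{f\ni\nu}\max_{p\in A_f}|x_p-x_p^\nu|.$$
This is concave in $x$ and non-negative on $V$, hence non-negative on $P$. Thus $\mu_x$ is a probability measure with mean $x$.

If $\phi:V\to\mathbb R$ is 1-Lipschitz for the $\ell^1$ distance and $x,z\in P$, then
$$\int\phi\,\mathrm d(\mu_x-\mu_z)\le\sum_f\int_0^1\|x^\xi_{A_f}-z^\xi_{A_f}\|_1\,\mathrm d\xi=\|x-z\|_1.$$
By Kantorovich–Rubinstein duality on the finite set $V$, the measures $\mu_x$ and $\mu_z$ have a coupling with $\mathbb E\|X-Z\|_1\le\|x-z\|_1$. Given a sequence in $P$, the Markov chain formed from these couplings is a lift. □

For the other two families we start from thresholding and repair its violations two samples at a time, a device familiar from equitable colourings [13]. We need the following fact. *Any finite family of integer intervals can be coloured red and blue so that, at each integer, the numbers of red and blue intervals containing it differ by at most one.* This is the Ghouila-Houri property of interval matrices, which are totally unimodular ([14], Ch. 19).

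**Theorem 2.3.** *Cardinality systems and reserve systems are exact.*

*Proof.* In both cases $V\subset L=\prod_iL(A_i)$, where the $A_i$ are singletons for a cardinality system. Define the *violation* of $x\in L$ as the distance of $\sum_ix_i$ from $[b_-,b_+]$ for a cardinality system, and as $\chi_{L\setminus V}(x)$ for a reserve system.

The set of liftable sequences is closed in $P^K$. It is therefore enough to lift a rational sequence $x$, say with denominator $N$. Consider $N$-tuples of sequences in $L$ whose uniform distribution satisfies (1.3). Thresholding at the levels $(j-\frac12)/N$, $j=1,\dots,N$, gives one. Choose such a tuple with the least total violation. We show that its violation is zero.

Let $W,W'$ be two of its sequences. For each $i$, split $\{k:W^k_{A_i}\ne W'^k_{A_i}\}$ into maximal intervals, and colour the family of all these intervals as above. Put
$$U^k_{A_i}=\begin{cases}W^k_{A_i}\vee W'^k_{A_i}&\text{if $k$ lies in a red interval belonging to }i,\\ W^k_{A_i}\wedge W'^k_{A_i}&\text{otherwise,}\end{cases}\qquad U'=W+W'-U.$$
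Both sequences take values in $L$. On each $A_i$ and over each single time step, one of them follows the maximum and the other the minimum. Indeed, the colour is constant within an interval, and outside the intervals maximum and minimum agree. For real numbers,
$$|r\vee r'-s\vee s'|+|r\wedge r'-s\wedge s'|\le|r-s|+|r'-s'|.$$
Replacing $W,W'$ by $U,U'$ thus preserves the means and increases no variation, so it preserves (1.3). It remains to compare violations.

*Cardinality systems.* At each time, the coordinate sums of $U^k$ and $U'^k$ differ by at most one and have the same total as before. By convexity the violation does not increase. Suppose some $W^k$ has sum greater than $b_+$. Since the mean sum is at most $b_+$, some $W'^k$ has sum less than $b_+$. For this pair the violation at time $k$ strictly decreases, a contradiction. The lower bound is symmetric.

*Reserve systems.* If $W^k$ and $W'^k$ differ on at least two of the $A_i$, both colours occur at time $k$. Each of $U^k,U'^k$ then contains a maximum and a minimum of two different vectors, so it is neither $0$ nor $\mathbf 1$.

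If they differ on at most one $A_i$, the new pair is $\{W^k\vee W'^k,W^k\wedge W'^k\}$. As $A_i$ has a least element, $W^k\wedge W'^k=0$ forces $W^k=0$ or $W'^k=0$, and then the pair is unchanged. The same argument applies to $\mathbf 1$ when it is excluded. So the violation never increases.

Finally, the number of nonzero blocks of a point of $L$ is the linear function $\sum_ix_{\min A_i}$, which is at least $1$ on $P$. If some $W^k=0$, then some $W'^k$ has two nonzero blocks. For this pair the violation strictly decreases, a contradiction. The case of an excluded $W^k=\mathbf 1$ is symmetric. □

## 3. Obstructions to exactness

The first obstruction comes from relaxed trajectories that move one switch at a time. It says that a full-dimensional exact set is an isometric subgraph of the cube.

**Lemma 3.1.** *Let $V$ be exact and full-dimensional. Any $x,x'\in V$ are joined by a path in $V$ that changes one coordinate at a time, changes each coordinate in which $x$ and $x'$ differ once, and changes no other.*

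*Proof.* Let $c$ be an interior point of $P$ and $0<\varepsilon<1/(2|E|)$. The segment from $(1-\varepsilon)x+\varepsilon c$ to $(1-\varepsilon)x'+\varepsilon c$ lies in the interior of $P$. Its endpoints are thus joined by a finite sequence in $P$ that is monotone in every coordinate and changes one coordinate per step. Every realization of a lift is monotone in every coordinate and changes at most one coordinate per step. Moreover $\mathbb P(X^1\ne x)\le\mathbb E\|X^1-x\|_1\le\varepsilon|E|<\frac12$, and likewise at the other end. So some realization runs from $x$ to $x'$. □

For $1\le b\le|S|-1$ let $\Sigma(S,b)=\{s\in\{0,1\}^S:\sum_is_i=b\}$. Two of its points are *neighbours* if they differ in exactly two coordinates. The resulting graph is connected.

**Lemma 3.2.** *Let $W\subset\{0,1\}^E$ be exact, and let its affine hull be a hyperplane whose normal has support $S$, with $|S|\ge2$.*

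*a) The nonzero entries of the normal have equal modulus. After complementing, the hyperplane is therefore $\sum_{i\in S}x_i=b$ with $1\le b\le|S|-1$.*

*b) Every fibre $\{x_S:x\in W,\ x_{E\setminus S}=z\}$ with more than one point equals $\Sigma(S,b)$, and at least one such fibre exists.*

*Proof.* For $i\in S$, deleting coordinate $i$ maps $W$ bijectively onto a full-dimensional exact set. Call the preimages of the paths from Lemma 3.1 *$i$-paths*.

No coordinate is constant on $W$. For $j\in S\setminus\{i\}$, some step of an $i$-path thus changes $x_j$. This step must also change $x_i$, and it changes nothing else. This proves a) and exhibits a fibre with two points.

An $i$-path between two points of a fibre stays in that fibre. So a fibre with two points contains neighbours $s$ and $s-e_p+e_q$. For $i\in S\setminus\{p,q\}$, the $i$-path between them has one intermediate point. It is $s-e_i+e_q$ if $s_i=1$, and $s-e_p+e_i$ if $s_i=0$. Applying this twice shows that all neighbours of $s$ lie in the fibre. Each of them again has a neighbour in the fibre, so b) follows by connectedness. □

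Let $V$ be exact and full-dimensional. By Lemmas 1.3 and 3.2, each facet of $P$ is either a *bound*, $x_i\ge0$ or $x_i\le1$, or is given after complementing by
$$\sum_{i\in S}x_i\le b,\qquad1\le b\le|S|-1.$$
In the latter case its vertices project onto all of $\Sigma(S,b)$. We call the facet *packing* if $b=1$, *covering* if $b=|S|-1\ge2$, and *middle* otherwise.

The next notion treats facets and equations together. For a reduced exact set $V$, a *frame* is a pair $(F,S)$ of one of two kinds.

- $P$ is full-dimensional and $F$ is a facet with support $S$, where $|S|\ge3$.
- $P$ is not full-dimensional, $F=P$, and $S$ is a smallest set of coordinates satisfying a nontrivial affine equation on $P$. Here $|S|\ge3$ because $V$ is reduced.

In both cases Lemma 3.2 gives $(F\cap V)_S=\Sigma(S,b)$ after complementing.

No coordinate $p\notin S$ is an affine function of $x_S$ on $F$. For a facet this is clear. In the second case, suppose $x_p=c+\sum_{i\in S}c_ix_i$. Comparing neighbours gives $c_i-c_j\in\{0,\pm1\}$ for all $i,j$, so two of the $c_i$ coincide. Eliminating both with $\sum_Sx_i=b$ leaves an equation in fewer than $|S|$ coordinates, a contradiction.

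Hence Lemma 3.2 b) applies to $(F\cap V)_{S\cup\{p\}}$. One value of $x_p$ occurs over every point of $\Sigma(S,b)$. The other occurs either over every point, and we call $p$ *free*, or over exactly one point, to which we call $p$ *attached*.

The second obstruction comes from switches held at $1/2$. A point $h\in P$ with $h_p=h_q=\frac12$ is a *positive tie* of $p,q$ if it lies in a face on which $x_p=x_q$. It is a *negative tie* if it lies in a face on which $x_p+x_q=1$. At a tie, every lift obeys the corresponding relation.

Ties arise as follows. Suppose $\sum_Sx_i=b$ on a face, and two vertices of that face differ on $S$ exactly in $p$ and $q$. Their midpoint is a negative tie, as one sees by fixing the other coordinates of $S$. In particular, two coordinates in the support of a facet have a negative tie if their coefficients have the same sign, and a positive tie otherwise.

**Lemma 3.3.** *Let $V$ be exact.*

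*a) No two coordinates have both a positive and a negative tie.*

*b) If $p,r$ and $q,r$ have negative ties, then no negative tie $h$ of $p,q$ has $h_r=\frac12$.*

*c) If $V$ is prime and $\emptyset\ne A\subsetneq E$, then some $p\in A$ and $q\notin A$ have a tie.*

*Proof.* a) Lift the sequence consisting of the two ties. Neither $X_p$ nor $X_q$ moves, which is impossible.

b) Lift the sequence formed by a negative tie of $p,r$, the point $h$, and a negative tie of $q,r$. Then $X_r$ is constant and $X_p^2=X_p^1=1-X_r=X_q^3=X_q^2$. This contradicts $X_p^2+X_q^2=1$.

c) The midpoint of an edge of $P$ is a tie of any two coordinates that vary along the edge. If the claim fails, every edge direction is supported in $A$ or in $B=E\setminus A$. Optimality at a vertex can be tested along edges. So a vertex maximizing $c\cdot x$ also maximizes $c_A\cdot x_A$ and $c_B\cdot x_B$. Thus $P$ and $P_A\times P_B$ have the same support function, and $V=V_A\times V_B$. □

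**Lemma 3.4.** *Let $V$ be exact and prime, and let $(F,S)$ be a frame with equation $\sum_Sx_i=b$.*

*a) If $2\le b\le|S|-2$, then $S=E$.*

*b) Suppose $b=1$ and $\sum_Sx_i\ge1$ on $V$. After complementing coordinates outside $S$, there is a partition of $E$ into parts $E_i\ni i$, $i\in S$, such that $x_p\le x_i$ on $V$ for all $p\in E_i$.*

*Proof. Step 1: in case a), no coordinate is attached.* Suppose that, on $F$, the value $x_p=1$ occurs only over $s$. Choose four coordinates of $S$, labelled $1,\dots,4$, on which $s$ reads $1100$. Pass to the face of $F$ on which the other coordinates of $S$ agree with $s$. There $x_p\le x_1$, so $x_p=x_1$ defines a further face. Its projection to $(x_2,x_3,x_4)$ is $\{110,101,011,100\}$. This set is full-dimensional, but $011$ is at distance at least two from its other points. This contradicts Lemma 3.1. In case a) we put $E_i=\{i\}$ for $i\in S$.

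*Step 2: attached coordinates in case b).* Let $p$ be attached to $e_i$, and complement it so that $x_p\le x_i$ on $F$. We claim that this inequality holds on all of $V$. Otherwise choose $x\in V$ with $x_p=1$ and $x_i=0$ such that the support $A$ of $x_S$ is minimal. Since $x\notin F$, we have $m=|A|\ge2$.

Pass to the face on which the coordinates in $S\setminus(A\cup\{i\})$ vanish, and project to $A\cup\{i,p\}$. The resulting exact set satisfies
$$mx_i+\sum_{j\in A}x_j-(m-1)x_p\ge1.$$
For $x_p=0$ this follows from $\sum_Sx_j\ge1$, and for $x_p=1$ from the minimality of $A$. Equality holds at the points $e_j$ ($j\in A$), $e_i+e_p$ and $\mathbf 1_A+e_p$. These $m+2$ points belong to the set and are linearly independent. So the inequality defines a facet, contrary to Lemma 3.2 a). This proves the claim. Let $E_i$ consist of $i$ and the coordinates attached to $e_i$.

*Step 3: in both cases, no coordinate is free.* Otherwise Lemma 3.3 c) gives a tie $h$ of a free coordinate $r$ and some $p\in E_i$. Choose $x'\in V$ with $x'_p=1$. Since $r$ is free, there is $x''\in F\cap V$ with $x''_i=0$ and $x''_r=1-x'_r$. Their midpoint $h'$ has $h'_i=h'_p=h'_r=\frac12$. As $x_p\le x_i$ on $V$, every lift has $X_p=X_i$ at $h'$.

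Take $j,l\in S$ with $i,j,l$ distinct. Since $r$ is free, the three pairs have negative ties $h_{ij},h_{jl},h_{li}$ whose $r$th coordinate is $\frac12$. Lift the sequence
$$h,\ h',\ h_{ij},\ h_{jl},\ h_{li},\ h',\ h.$$
Following the coordinates that stay at $\frac12$ gives
$$X_p^1=X_i^2=1-X_j^3=X_l^4=1-X_i^5=1-X_p^6=1-X_p^7.$$
But $X_r$ never moves, and at $h$ it determines $X_p$. Hence $X_p^1=X_p^7$, a contradiction. □

## 4. Classification and exactness for the trust-region subproblem

Call a coordinate *pendant* if it takes one of its values at exactly one point of $V$. We first identify the sets that have a middle or covering facet.

**Proposition 4.1.** *Let $V$ be exact, prime and full-dimensional, with a middle or covering facet. After complementing, $V$ is a cardinality system or a reserve system. It has no pendant coordinate.*

*Proof.* Suppose there is a middle facet. By Lemma 3.4 a) we may assume $V\supset\Sigma(E,b)$ with $2\le b\le|E|-2$. Every pair of coordinates then takes all four values and has a negative tie. The first property excludes pendant coordinates and packing facets. With Lemma 3.4, it also shows that every facet other than a bound has support $E$. By Lemma 3.3 a), the coefficients of such a facet have a common sign. So $V$ is a cardinality system.

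From now on there is no middle facet. Write a covering facet $F$ as $\sum_Sx_i\ge1$, and take the parts $E_i$ from Lemma 3.4 b). The full fibre given by Lemma 3.2 b) must lie over $z=0$. Hence $e_i\in V$ for all $i\in S$.

Coordinates $p\in E_i$ and $q\in E_j$ with $i\ne j$ have a negative tie. Indeed, take a vertex of $F$ with $x_p=1$ and one with $x_q=1$. Both lie in the face of $F$ on which $x_p=x_i$, $x_q=x_j$ and $x_i+x_j=1$, so their midpoint is such a tie. Lemma 3.3 b) now gives, for every $l\in S$:
$$\text{no negative tie $h$ of two coordinates outside $E_l$ has }h_l=\tfrac12.\tag{4.1}$$
Call a facet *inner* if its support lies in one part, and *mixed* otherwise. The zero vector satisfies the inner inequalities of $E_i$, because $e_j\in V$ for $j\in S\setminus\{i\}$.

*Step 1: signs of mixed facets.* Let $F'\ne F$ be mixed, with support $S'$. By Lemma 3.3 a), its coefficients in different parts have the same sign. Hence all of them do, and its equation is $\sum_{S'}x_p=b'$. Every point of $\Sigma(S',b')$ occurs on $F'$. So $S'$ cannot contain both $i$ and another element of $E_i$.

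If the inequality of $F'$ were $\sum_{S'}x_p\ge b'$, the points $e_i$ would give $b'=1$ and $S\subset S'$, and thus $F'=F$. So it is $\sum_{S'}x_p\le b'$. Checking all facet inequalities, we obtain:
$$\text{setting one part of a point of $V$ to zero gives a point of }V\cup\{0\}.\tag{4.2}$$

*Step 2: supports of mixed facets.* Suppose $S'$ misses a part $E_l$. As $x_l$ is not constant on $F'$, some vertex $x'$ of $F'$ has $x'_l=1$. Choose a vertex $x''$ of $F'$ such that $x''_{S'}$ is a neighbour of $x'_{S'}$. By (4.2) we may assume $x''_l=0$. The midpoint contradicts (4.1). Thus $S'$ meets every part, and $(F',S')$ is a frame.

Suppose $b'=1$. Since $P$ is full-dimensional, $S'\ne S$. So $S'$ contains some $p\in E_i\setminus\{i\}$, and $i\notin S'$. On $F'$, the value $x_i=0$ does not occur over $e_p$. By (4.2) it occurs over $e_q$ for every $q\in S'\setminus E_i$, and there are at least two such $q$. Then $i$ is neither free nor attached for $(F',S')$, which is impossible.

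So $F'$ is covering, that is, $b'=|S'|-1$. If two elements of $S'$ lay in $E_i$, one of them would be on at each vertex of $F'$. Then $x_i$ would be constant on $F'$, which it is not. Every mixed facet other than $F$ therefore has the form
$$\sum_{i\in S}x_{p_i}\le|S|-1,\qquad p_i\in E_i.\tag{4.3}$$

*Step 3: inner facets.* Let $L_i\subset\{0,1\}^{E_i}$ be the set defined by the inner inequalities of $E_i$. By (4.3), a point of $\prod_iL_i$ belongs to $V$ if it vanishes on some part and satisfies $\sum_Sx_i\ge1$. In particular,
$$z+e_j\in V\qquad\text{for all }z\in L_i,\ j\in S\setminus\{i\}.$$
Thus $L_i=V_{E_i}$, and since $|S|\ge3$, no coordinate is pendant.

Suppose an inner facet of $E_i$ has coefficients of the same sign at $p$ and $q$. Choose $z,z'\in L_i$ on this facet that differ on its support exactly in $p$ and $q$. For distinct $i,j,l\in S$, the midpoint of $z+e_j$ and $z'+e_l$ contradicts (4.1). So each inner facet is a bound or has the form $x_q\le x_p$. As $V$ is reduced, $L_i=L(E_i)$ for a partial order on $E_i$. Its least element is $i$.

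*Step 4: conclusion.* If $F$ is the only mixed facet, then $V=\prod_iL_i\setminus\{0\}$. Otherwise apply Lemma 3.4 b) to a facet (4.3), with the $p_j$ complemented. For each $q\in E_i$ it yields $j\in S$ such that $x_q$ is constant on $\{x\in V:x_{p_j}=1\}$.

If $j\ne i$, the points $\mathbf 1_{E_j}$ and $\mathbf 1_{E_i}+\mathbf 1_{E_j}$ of $V$ contradict this. So $j=i$, and the point $\mathbf 1_{E_i}$ shows that the constant is $1$. Thus $p_i$ is the greatest element of $E_i$, and (4.3) removes only $\mathbf 1$ from $\prod_iL_i$. We obtain $V=\prod_iL_i\setminus\{0,\mathbf 1\}$. □

We can now prove the main result.

**Theorem 4.2.** *A nonempty set $V\subset\{0,1\}^M$ is exact if and only if it is equivalent to a Cartesian product of tree systems, cardinality systems and reserve systems.*

*Proof.* Sufficiency follows from Lemma 1.3 and Theorems 2.2 and 2.3. For necessity we may assume that $V$ is prime. We prove the following by induction on $|E|$: *after complementing, a prime exact set is a tree system, or it is a cardinality or reserve system without pendant coordinates.*

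We first draw a consequence of the induction hypothesis.

*Claim. Let $W$ be reduced and exact, with fewer than $|E|$ coordinates. Suppose that one value of $x_i$ is taken only at $o\in W$. Then, after complementing, $W$ is a tree system in which $o$ is a leaf whose edge carries $\{i\}$.*

In a nontrivial reduced product no coordinate is pendant. So $W$ is prime, and by induction it is a tree system. Let $i\in A_f$, and orient $f$ so that $o_i=0$.

If $|A_f|\ge2$, neither end of $f$ is omitted. The tail is then $o$, and every nonzero $z\in L(A_f)$ has $z_i=1$. So $i$ is the least element of $A_f$, and we may subdivide $f$ into two edges carrying $\{i\}$ and $A_f\setminus\{i\}$. Thus we can assume $A_f=\{i\}$.

A coordinate carried on the tail side of $f$ would be constant both on $\{x_i=1\}$ and on $\{x_i=0\}=\{o\}$. This is impossible in a reduced set. So the tail of $f$ is a leaf, and it equals $o$. This proves the claim.

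*Case 1: $P$ is not full-dimensional.* Take a frame $(P,S)$. If $2\le b\le|S|-2$, then $V=\Sigma(E,b)$ by Lemma 3.4 a). This is a cardinality system without pendant coordinates.

Otherwise we may assume $b=1$. By Lemma 3.4 b), each point of $V$ is nonzero on exactly one part, so
$$V=\bigcup_{i\in S}\big(V_{E_i}\setminus\{0\}\big).$$
In $V_{E_i}$ the value $x_i=0$ is taken only at $0$. By the claim, $V_{E_i}$ is a tree system with this point as a leaf whose edge carries $\{i\}$. Orient all edges away from that leaf. The leaf then has all coordinates zero, so the coordinates of the tree agree with the given ones. Identifying these leaves for all $i\in S$ and omitting the resulting node represents $V$ as a tree system.

*Case 2: $P$ is full-dimensional and has a middle or covering facet.* This is Proposition 4.1.

*Case 3: $P$ is full-dimensional and every facet involves at most two coordinates.* This includes the base case $|E|=1$. The point $\frac12\mathbf 1$ satisfies the bounds strictly and all other facet inequalities with equality. It is not a vertex. So some $d\ne0$ is orthogonal to the normals of all facets with two coordinates.

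The supports of these facets connect $E$, since $V$ is prime. Hence $d$ has no zero entry, and after complementing $d>0$. Every such facet now reads $x_q\le x_p$. Thus $V$ is a precedence system.

*Case 4: $P$ is full-dimensional, all facets are bounds or packing, and one facet $F$ reads $\sum_Sx_i\le1$ with $|S|\ge3$.* Let $E_i$ consist of $i$ and the coordinates attached to $e_i$. Complement the latter so that $x_p\le x_i$ on $F$ for $p\in E_i$. Every point of $V$ with $x_j=1$ for some $j\in S$ lies in $F$. Hence, for $p\in E_i$,
$$x_p+\sum_{j\in S\setminus\{i\}}x_j\le1\quad\text{on }V.\tag{4.4}$$

Let $q\notin S\cup E_i$. Choose $j\in S\setminus\{i\}$ such that $x_q$ takes both values on $\{x_j=1\}$. Any $j$ works if $q$ is free, and otherwise we take $j$ with $q\in E_j$. Let $l\in S\setminus\{i,j\}$. Project the face defined by (4.4) to $(S\setminus\{i\})\cup\{p,q\}$. The image has a point over each unit vector and two points over $e_j$. So it spans a hyperplane, and Lemma 3.2 b) applies.

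- If $q$ is free, both values of $x_q$ occur over $e_j$ and $e_l$, and hence also over $e_p$. So $(x_p,x_q)$ takes all four values.
- If $q\in E_j$, the value $x_q=1$ occurs over $e_j$ but not over $e_l$, and hence not over $e_p$. So $x_p+x_q\le1$ on $V$.

Two coordinates in the support of a packing facet never take all four values. So no facet involves both a free coordinate and one of $\bigcup_iE_i$. As $V$ is prime, there are no free coordinates. By (4.4) and the second item, each point of $V$ is nonzero on at most one part. Lemma 3.1 then gives $0\in V$.

For $i\in S$ choose $j\in S\setminus\{i\}$. The set $V_{E_i\cup\{j\}}$ has fewer than $|E|$ coordinates, and in it $x_j=1$ holds only at $e_j$. By the claim it is a tree system with leaf $e_j$, whose edge carries $\{j\}$ and ends at the node $0$. Deleting this edge represents $V_{E_i}$ as a tree system containing the node $0$. Orient each of these trees away from $0$ and identify their nodes $0$. This represents $V$ as a tree system and completes the induction. □

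The classification carries over to the heat equation in both directions.

**Theorem 4.3.** *a) Let $V$ have the form described in Theorem 4.2. For all data, (1.1) and its relaxation have the same infimum. If $(\tilde u,\tilde v)$ solves the relaxation, there is $w\in\mathrm{BV}(0,T;V)$ such that $(\tilde u,w)$ solves both problems.*

*b) Let $V$ not have this form. Fix all data except $y_d$ and $u_{\mathrm{ref}}$, and take any feasible iterate with $\bar u_i\equiv u_b$ for all $i$. There are $y_d\in L^2(\Omega)$ and bounded references $u_{\mathrm{ref},i}\ge u_b$ for which the relaxation has a strictly smaller optimal value.*

*Proof.* We reduce the cost as in [1]. Put $\psi_i(t)=(\bar y(T)-y_d,\,e^{a(T-t)\Delta}\chi_{\omega_i})_{L^2(\Omega)}$. Since $\bar v_i$ is binary, $|v_i-\bar v_i|=\bar v_i+(1-2\bar v_i)v_i$. By variation of constants, (1.1a) equals $C+I_{g^u}(v)$, where $C$ is independent of $(u,v)$ and
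$$g_i^u=\psi_iu_i+\frac\alpha2|u_i-u_{\mathrm{ref},i}|^2+\lambda(1-2\bar v_i).$$
The constraints on $u$ do not involve $v$. Applying (1.2) for each $u$ proves a).

For b), Theorem 4.2 and Proposition 1.2 give a step function $g$ that violates (1.2). Let $\varphi>0$ be the first Dirichlet eigenfunction of $-a\Delta$, with eigenvalue $\kappa$, and put $y_d=\bar y(T)+c\varphi$. Then
$$\psi_i(t)=-ce^{-\kappa(T-t)}\int_{\omega_i}\varphi\,\mathrm dx.$$
For large $c>0$, the bounded functions $r_i=g_i-\psi_iu_b-\lambda(1-2\bar v_i)$ are non-negative. Put $u_{\mathrm{ref},i}=u_b+\sqrt{2r_i/\alpha}$. Since $\psi_i<0$, every feasible $u$ satisfies $g_i^u\ge g_i$, with equality for $u=\bar u$. The two optimal values are therefore $C$ plus the two sides of (1.2). □

For two standard types of coupling the answer takes a simple form.

**Corollary 4.4.** *a) The stable sets of a graph form an exact set if and only if every component of the graph is bipartite or complete multipartite.*

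*b) The bases of a matroid form an exact set if and only if the matroid is a direct sum of uniform matroids.*

*Proof.* In both parts it suffices to treat the connected case.

a) For a bipartite graph, complementing one side gives a precedence system. A complete multipartite graph gives a star whose edges carry antichains. Conversely, induced subgraphs correspond to faces. Example 1.4 excludes an induced triangle with a pendant edge. A connected graph without this induced subgraph is triangle-free or complete multipartite [15]. A triangle-free graph that is not bipartite has an induced cycle of length $2b+1\ge5$. For this cycle $\sum_ix_i\le b$ is a facet, but not every set of $b$ vertices is stable. This contradicts Lemma 3.2 b).

b) Uniform matroids give cardinality systems. The base polytope of a connected matroid on $E$ has dimension $|E|-1$ [16]. If it is exact and $|E|\ge2$, Lemma 3.2 b) with $S=E$ shows that the matroid is uniform. □

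The thresholding argument of [1] was taken over from problems posed in space. There the list is much shorter.

**Corollary 4.5.** *Let $D=(0,1)^d$ with $d\ge2$, and define $I_g$ on $D$ with the isotropic total variation of each component. The minima of $I_g$ over $\mathrm{BV}(D;V)$ and $\mathrm{BV}(D;P)$ agree for all $g\in L^2(D;\mathbb R^E)$ if and only if $V$ is equivalent to a precedence system.*

*Proof.* Sufficiency follows from thresholding and the coarea formula. Conversely, assume that the minima always agree. Let $g$ be a step function of the first variable. By slicing, the binary minimum on $D$ is at least the binary minimum on $(0,1)$. The relaxed minimum on $D$ is at most the relaxed minimum on $(0,1)$. So $V$ is exact.

Suppose $V$ is not equivalent to a precedence system. Then some prime factor does not fall under Case 3 above, and so it has a frame. After complementing, there are coordinates $i,j,l$ with negative ties $h_{ij},h_{jl},h_{li}\in P$. Divide $D$ into three boxes, any two of which share a $(d-1)$-dimensional piece of boundary. Let $v$ take these three values on the three boxes.

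Let $\Phi_V$ equal $\sum_p\beta_p\mathrm{TV}(w_p)$ for $w\in\mathrm{BV}(D;V)$ and $+\infty$ elsewhere in $L^2$. Define $\Phi_P$ in the same way. By assumption they have the same conjugate, so $\Phi_P$ is the lower semicontinuous convex envelope of $\Phi_V$. Hence there are random functions $X_n\in\mathrm{BV}(D;V)$ with $\mathbb EX_n\to v$ and $\limsup\mathbb E\Phi_V(X_n)\le\Phi_P(v)$.

The sublevel sets of $\Phi_V$ are compact in $L^2$. By Prokhorov's theorem, a subsequence converges in law to some $X$ with $\mathbb EX=v$ and $\mathbb E\Phi_V(X)\le\Phi_P(v)$. Since $|Dv_p|\le\mathbb E|DX_p|$ as measures, equality holds for every $p$.

Each of $X_i,X_j,X_l$ is therefore almost surely constant on the two adjacent boxes whose ties involve it. The ties force these binary constants to satisfy $c_i+c_j=c_j+c_l=c_l+c_i=1$, which is impossible. □

## 5. Conclusion and outlook

We determined all time-independent couplings of binary switches for which linear costs with componentwise total variation always relax exactly. For these couplings, and for no others, the subproblems of the sequential relaxation scheme of [1] have no relaxation gap for any data. The rounding step generally requires more than a threshold. On a time grid it is a Markov chain for tree systems and a rebalancing of threshold samples for cardinality and reserve systems. By Proposition 1.2, the same classification describes the multistage linear programs that have binary solutions for all linear costs and any number of stages.

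The results concern the linearized subproblem. They do not address the relaxation of the original tracking problem or the convergence of the outer iteration. Two further questions remain open. One is the size of the gap for a given set outside the list. The other is the classification when the admissible set changes with time, where the faces of different polytopes must be compatible with each other.
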